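# Camera Identification from Silhouettes via Support Invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Structure from motion rests on theorems that say how many matched points determine the cameras. A smooth, textureless object offers only silhouettes, and for a convex object under general motion no such theorem has, to our knowledge, been available. We obtain one from a principle of multi-domain representation learning: a latent coordinate shared by several domains can be recognized because its minimum and maximum agree across them. We prove that the silhouettes of one generic convex object determine the cameras, among all nondegenerate candidates, once the number of views reaches the number of parameters of one camera. This means five orthographic views, six scaled orthographic or calibrated perspective views, eight affine views, or eleven projective views. Each number is sharp. If degenerate candidates are admitted, no number of orthographic views suffices.

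## 1 Introduction

A rigid scene and the cameras that observe it can often be recovered from images alone. For scenes made of identifiable points, the theory is classical (Ullman, 1979; Hartley and Zisserman, 2004).

Much less is known when the images are silhouettes, as for a backlit pebble or a distant aircraft. The curve on the surface that produces the outline moves with the viewpoint, so two outlines have almost no points in common. Bottino and Laurentini (2003) posed the problem of what silhouettes determine when the viewpoints are unknown. We study its uniqueness question: *how many silhouettes determine the cameras?*

Convex objects are the hardest case, because a pair of views then yields only two equations. This is too few to determine the relative position of the pair. One can compare the total number of equations with the number of unknowns, but a count does not exclude distant solutions at which the equations become dependent. We will see that such solutions exist.

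**Contributions.** Our starting point is the support invariance principle of Ahuja, Mansouri and Wang (2023). They ask only that a learned coordinate have the same minimum and maximum in every domain. They then show that, when supports are diverse or random, spurious coordinates fail this test.

We treat each view as a domain. Every pair of views shares one coordinate of the scene, and finding these coordinates amounts to finding the cameras. The new difficulty is that the shared coordinate changes from pair to pair, and a wrong candidate can chain the true invariances together to satisfy false ones. We bound how often this can happen. For the five standard camera models we obtain:

- global uniqueness above an explicit threshold (Theorem 1);
- a continuum of solutions below it (Theorem 2);
- a counterexample showing that degenerate candidates must be excluded (Theorem 3);
- a local error bound for the min–max penalty (Theorem 4).

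## 2 Related Works

The constraint that we use is known in vision as *epipolar tangency* (Rieger, 1986; Porrill and Pollard, 1991; Cipolla, Åström and Giblin, 1995). Methods based on it usually obtain extra information in one of two ways. Some restrict the motion to a rotation about a fixed axis (Giblin, Pollick and Rycroft, 1994; Mendonça, Wong and Cipolla, 2001). Others use many tangencies per pair, supplied by complicated outlines or by video (Åström and Kahl, 1999; Sinha, Pollefeys and McMillan, 2004; Furukawa et al., 2006). Bottino and Laurentini (2003) derive compatibility inequalities for orthographic views with coplanar directions. Trager, Hebert and Ponce (2016) study when silhouettes are consistent with given cameras.

The closest work is McIlroy and Drummond (2009). They solve the outer tangency equations of all pairs simultaneously, for six or more scaled orthographic views. The number six for that model is theirs. We know of no earlier proof of global uniqueness from these equations under general motion, in any of the five models. Table 1 summarizes the comparison.

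**Table 1.** Information used and conclusions obtained.

| Input data | Motion | Result |
|---|---|---|
| Matched points | General | Uniqueness (Ullman) |
| Projected densities | General | Three views, by common lines (van Heel, 1987) |
| Silhouettes | Fixed axis | Recovery methods (Giblin et al.; Mendonça et al.) |
| Many tangencies per pair | General | Recovery methods (Sinha et al.; Furukawa et al.) |
| Two tangencies per pair | General | Count and numerical method, one model (McIlroy and Drummond) |
| Two tangencies per pair | General | Global uniqueness and sharp threshold, five models (Theorems 1, 2) |

Our Lemma 3 follows the covering argument over random supports in Theorem 5 of Ahuja et al. (2023). We use it in the dimension-counting form familiar from Sauer, Yorke and Casdagli (1991), whose periodic orbits play a role similar to our cycles. Lemma 1 is standard in the theory of viewing graphs (Levi and Werman, 2003).

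## 3 Multi-View Camera Identification

**Problem statement.** A *camera* is a real $3\times4$ matrix $P$ of rank three, up to scale. Its *centre* is $c=\ker P\in\mathbb P^3$. The map $\ell\mapsto P^\top\ell$, called *back-projection*, is a bijection from image lines to planes through $c$.

Table 2 lists the camera models. In each, a camera has $m$ parameters, and a group $G$ of dimension $g$ changes the world coordinates without leaving the model.

**Table 2.** Camera models. Here $Q$ is a $2\times3$ matrix with $QQ^\top=I$.

| Model | Camera | $m$ | $G$ | $g$ |
|---|---|---|---|---|
| Orthographic | $z\mapsto Qz+t$ | 5 | isometries | 6 |
| Scaled orthographic | $z\mapsto sQz+t$, $s>0$ | 6 | similarities | 7 |
| Calibrated perspective | $[R\;\;t]$, $R\in SO(3)$ | 6 | similarities | 7 |
| Affine | $z\mapsto Az+t$, $\operatorname{rank}A=2$ | 8 | affine maps | 12 |
| Projective | any | 11 | projective maps | 15 |

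A *scene* consists of $k\ge3$ cameras $P=(P_1,\dots,P_k)$ from one model and convex bodies $K_1,\dots,K_T\subset\mathbb R^3$ with nonempty interior. Each body is one *frame*, and the main case is $T=1$. We observe the silhouettes $S_{j\tau}=P_j(K_\tau)$ and wish to recover $P$.

**Assumption 1 (Regular scene).** The centres are distinct, no line through two centres meets a body, and no supporting plane of a body contains three centres.

A line that misses a convex body lies in exactly two of its supporting planes. Hence no three centres of a regular scene are collinear. For the three models with centres at infinity, Assumption 1 says only that no three viewing directions are coplanar.

An image line is *tangent* to a silhouette if it meets the silhouette but not its interior. This happens exactly when its back-projection supports the body.

**Invariance principle for silhouettes.** Two orthographic views $j,l$ both see the coordinate $n^\top z$, where $n$ is orthogonal to both viewing directions. So there are affine functions $f_j,f_l$ on the two images that compute this coordinate, and

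$$\min_{S_{j\tau}}f_j=\min_{S_{l\tau}}f_l,\qquad \max_{S_{j\tau}}f_j=\max_{S_{l\tau}}f_l. \tag{1}$$

This is the marginal support invariance of Ahuja et al. (2023).

For general cameras, the shared coordinate of a point is the plane through that point and the two centres. Define the *epipole* $e_{jl}=P_jc_l$ and the *epipolar correspondence*

$$E_{jl}(P)=\{(\ell,\ell'):P_j^\top\ell\propto P_l^\top\ell'\}.$$

This is a projective bijection from the lines through $e_{jl}$ to the lines through $e_{lj}$. It carries the same information as the fundamental matrix. The two extreme values of the shared coordinate correspond to the two tangents through the epipole.

A *candidate* is a tuple $\hat P$ of cameras from the same model, with distinct centres. We write $\hat e_{jl}$ for its epipoles and impose two constraints.

**Constraint 1 (Support invariance).** For all $j\ne l$ and all $\tau$, the epipole $\hat e_{jl}$ lies outside $S_{j\tau}$. Moreover, $E_{jl}(\hat P)$ matches the two tangents to $S_{j\tau}$ through $\hat e_{jl}$ with the two tangents to $S_{l\tau}$ through $\hat e_{lj}$.

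**Constraint 2 (Nondegeneracy).** For distinct $j,l,p$, no tangent to $S_{j\tau}$ passes through both $\hat e_{jl}$ and $\hat e_{jp}$.

Both constraints can be checked from the images. The cameras of every regular scene with the observed silhouettes satisfy them.

### 3.1 Sufficiently Many Views

Some genericity is needed, since the orthographic silhouettes of a ball say nothing about viewing directions. Write $h_K(n)=\max_{z\in K}n^\top z$ for the support function of $K$ on the unit sphere.

**Assumption 2 (Support variability).** The bodies are random, with $h_{K_\tau}=h^0_\tau+q_\tau$. Each $h^0_\tau$ is a fixed Lipschitz function. The $q_\tau$ are polynomials on $\mathbb R^3$ of degree at most $2k^2$, whose coefficients have a joint density.

For example, one may thicken any convex body by an arbitrarily small ball and draw the coefficients uniformly from a sufficiently small cube.

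**Theorem 1 (Identification).** *Fix a model and cameras $P$, and suppose that*

$$Tk(k-1)>mk-g. \tag{2}$$

*Under Assumption 2, the following holds with probability one. If the scene is regular, then every candidate satisfying Constraints 1 and 2 has $E_{jl}(\hat P)=E_{jl}(P)$ for all pairs. Consequently, there is one invertible matrix $H$ with $\hat P_j\propto P_jH$ for all $j$.*

The conclusion is global, and the true cameras need not be generic. The remaining ambiguity $H$ would persist even if every point of the scene were matched across all views. All proofs are in the Appendix.

### 3.2 Too Few Views and Degenerate Candidates

Call a scene *smooth* if each support function is $C^\infty$ and satisfies $\nabla^2h+hI\succ0$ on the sphere. We give support functions the $C^\infty$ topology.

**Theorem 2 (Ambiguity).** *Suppose that $Tk(k-1)<mk-g$. For an open dense set of smooth regular scenes, $P$ lies on a manifold of camera tuples of dimension at least $mk-Tk(k-1)$, each of which belongs to a smooth regular scene with the same silhouettes. These tuples have uncountably many different families of epipolar correspondences.*

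The alternatives reproduce the entire silhouettes, so no method can distinguish them.

For $T=1$, the entries of Table 2 give $k(k-1)<mk-g$ when $3\le k<m$, and $k(k-1)>mk-g$ when $k\ge m$. The two theorems therefore answer the question of the introduction.

**Corollary.** *Among regular scenes, the silhouettes of one generic smooth convex body in $k\ge3$ views determine the cameras, up to a common projective transformation, if and only if $k\ge m$. The thresholds are $5,6,6,8,11$.*

Additional frames can replace views. For instance, three calibrated cameras need exactly two frames.

The next result shows that a surplus of equations does not by itself give uniqueness.

**Theorem 3 (A false turntable).** *Fix any $k\ge3$ orthographic cameras with no three viewing directions coplanar. There is a nonempty open set of smooth bodies whose $k$ silhouettes are also those of a convex body seen from $k$ distinct coplanar directions.*

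The false cameras satisfy Constraint 1 and violate Constraint 2. Since the set of bodies is open, Constraint 2 cannot be removed from Theorem 1, however large $k$ is.

## 4 Learning Invariance-Constrained Cameras

Constraint 1 can be enforced by a penalty. Take a smooth regular scene and a candidate $\hat P$ near $P$, and back-project the tangents of each silhouette using $\hat P$. For each pair and frame, exactly two outer normals occur among the planes of both views, as the proof of Theorem 2 shows.

Let $\Delta(\hat P)\in\mathbb R^{Tk(k-1)}$ list the signed distances between the corresponding parallel planes. For orthographic cameras, these are the differences between the two sides of (1). Thus $\|\Delta\|^2$ is the min–max penalty of Ahuja et al. (2023), with one coordinate for each pair of views.

**Theorem 4 (Local error bound).** *Suppose that (2) holds. For each scene in an open dense set of smooth regular scenes, there is $\kappa>0$ such that*

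$$\|\Delta(\hat P)\|\ge\kappa\operatorname{dist}(\hat P,\,P\cdot G)$$

*for all $\hat P$ near $P$. Distance is measured in any fixed Riemannian metric on camera tuples.*

## 5 Conclusions

Two extreme values per pair of views identify a camera network, and they do so with as few views as the full silhouettes require. For one generic object, this determines the number of views needed among regular scenes in all five models.

We have not treated equality in (2), which can occur only when $T\ge2$. We also leave open the classification of exceptional bodies and the design of an efficient global algorithm.

# Appendix

## A Theorems and Proofs

We use the following facts (Bochnak, Coste and Roy, 1998, Chapters 2 and 9).

- Images of semialgebraic sets under semialgebraic maps are semialgebraic.
- A semialgebraic set of dimension $D$ is a finite union of smooth manifolds of dimension at most $D$.
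- Let $X\to Y$ be a semialgebraic surjection. If every fibre has dimension at most $a$, then $\dim X\le\dim Y+a$. If every fibre has dimension at least $a$, then $\dim Y\le\dim X-a$.

Throughout, $M=Tk(k-1)$.

### A.1 Counting Candidates

**Lemma 1.** *(a) Two pairs of cameras with distinct centres and the same epipolar correspondence differ by a unique projective transformation. (b) A camera is determined by its correspondences with two known cameras, provided that the three centres are not collinear.*

*Proof.* (a) The kernel of the surjection $(\ell,\ell')\mapsto P_1^\top\ell-P_2^\top\ell'$ from $\mathbb R^6$ to $\mathbb R^4$ is the graph of a linear map representing the correspondence. After rescaling one camera, the two pairs give the same kernel. The surjections then differ by an invertible matrix.

For uniqueness, suppose that $P_iH\propto P_i$ for $i=1,2$. Then $H^\top$ is scalar on two distinct three-dimensional subspaces of $\mathbb R^4$, so it is scalar.

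(b) Each correspondence determines the transpose of the unknown camera, up to scale, on the two-dimensional space of lines through an epipole. The two epipoles differ. So these spaces span $\mathbb R^3$ and share a nonzero vector, which fixes the ratio of the two scales. ∎

Let $\mathcal V$ be the set of $k$-tuples in the model with distinct centres, no three of them collinear. By Lemma 1(a), $G$ acts freely on $\mathcal V$.

Fix $P\in\mathcal V$. For $\hat P\in\mathcal V$, give each unordered pair $\{j,l\}$ a *weight*:

- $w_{jl}=0$ if $E_{jl}(\hat P)=E_{jl}(P)$.
- $w_{jl}=1$ if the correspondences differ, but $\hat e_{jl}$ is one of the true epipoles in image $j$ and $\hat e_{lj}$ is one of the true epipoles in image $l$.
- $w_{jl}=2$ otherwise.

Let $|w|=\sum_{j<l}w_{jl}$. The set $\mathcal V_w$ of candidates with weights $w$ is semialgebraic and $G$-invariant.

**Lemma 2.** *In each of the five models,*

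$$\dim\mathcal V_w\le g+\frac{mk-g}{k(k-1)}\,|w|.$$

*Proof.* **Step 1: adding one camera.** Fix two candidate cameras, and consider a third camera $C$ whose pairs with them have weights $a,b$. We claim that the possible $C$ form a set of dimension at most $\delta(a,b)$, where $\delta$ is symmetric and given below.

| $(a,b)$ | $(0,0)$ | $(0,1)$ | $(1,1)$ | $(0,2)$ | $(1,2)$ | $(2,2)$ |
|---|---|---|---|---|---|---|
| Orthographic | 0 | 1 | 2 | 2 | 3 | 5 |
| Scaled orthographic | 0 | 1 | 3 | 2 | 4 | 6 |
| Calibrated | 0 | 0 | 0 | 1 | 2 | 6 |
| Affine | 0 | 2 | 4 | 4 | 6 | 8 |
| Projective | 0 | 2 | 4 | 4 | 7 | 11 |

The column $(0,0)$ is Lemma 1(b), and the column $(2,2)$ is $m$. We use no information from a pair of weight 2.

A pair of weight at most 1 has finitely many possible epipoles, so we may regard them as known. For such a pair with camera $i$, the map $C^\top$ sends a known two-dimensional space $U_i\subset\mathbb R^3$ onto a known two-dimensional space $V_i\subset\mathbb R^4$. If the weight is 0, this restriction is known up to scale. When both pairs have weight at most 1, noncollinearity gives $U_1\ne U_2$ and $V_1\ne V_2$.

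*Projective.* Count the images of a basis under $C^\top$, up to a common scale.

- For $(0,1)$, one remaining vector maps into $V_2$, giving 2.
- For $(0,2)$, it maps anywhere, giving 4.
- For $(1,1)$, a suitable basis maps into $V_1\cap V_2$, $V_1$ and $V_2$, giving $1+2+2-1=4$.
- For $(1,2)$, the count is $2+2+4-1=7$.

*Affine.* The bounds for $(0,1)$, $(1,1)$ and $(0,2)$ are inherited from the projective model. A pair of weight 1 requires $A^\top v\in\mathbb Rn$ for known nonzero vectors $v\in\mathbb R^2$ and $n\in\mathbb R^3$. These are two independent linear conditions, leaving 6 parameters.

*Calibrated.* A pair of weight at most 1 puts the centre on a known line. It also prescribes, up to sign, the image of that line's direction under $R$. This leaves one position and one angle. Weight 0 fixes the angle up to finitely many choices. Two pairs of weight at most 1 fix the centre and leave finitely many rotations.

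*Orthographic and scaled orthographic.* The line $\{v^\top x=u\}$ back-projects to the plane

$$\{(Q^\top v)^\top z=(u-v^\top t)/s\}.$$

A pair of weight at most 1 therefore requires $Q^\top v=\pm n$ for known unit vectors $v,n$. One such pair leaves one parameter of $Q$, and two leave finitely many choices. Weight 0 also fixes $s$ and $v^\top t$. Adding the remaining parameters of $Q$, $t$ and $s$ gives the first two rows.

Every entry of the table satisfies

$$\delta(a,b)\le \frac m4(a+b). \tag{3}$$

**Step 2: the initial cameras.** In the last three models, camera pairs of weight $a$ form a set of dimension at most $m+\delta(a,2)$. The table gives

$$m+\delta(a,2)\le g+\frac{2m-g}{2}\,a. \tag{4}$$

In the first two models we start with three cameras. A correspondence has the form

$$\{v_{jl}^\top x=u\}\longleftrightarrow\{v_{lj}^\top x=\lambda_{jl}u+\mu_{jl}\},$$

where $v_{jl},v_{lj}$ are unit vectors and $\lambda_{jl}=s_l/s_j$.

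The three correspondences determine the triple up to $G$. Indeed, the unit vectors $n_{jl}=Q_j^\top v_{jl}=Q_l^\top v_{lj}$ have known inner products $n_{jl}^\top n_{jp}=v_{jl}^\top v_{jp}$. This determines them, and hence the $Q_j$, up to one orthogonal map. The scales are known up to a common factor. A translation of space sets $t_1=0$ and removes the component of $t_2$ orthogonal to $v_{21}$. The offsets $\mu_{jl}$ then determine $t_2$ and $t_3$.

Let $\omega\le6$ be the total weight of the three pairs.

- For orthographic cameras, a correspondence of weight $0,1,2$ has at most $0,1,3$ free parameters. The total is at most $9\omega/6$.
- For scaled orthographic cameras, the counts are $0,2,4$. If $\omega>0$, the relation $\lambda_{12}\lambda_{23}\lambda_{31}=1$ removes one parameter, leaving at most $2\omega-1\le11\omega/6$. If $\omega=0$, there are none.

In both models, the triples form a set of dimension at most

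$$g+\frac{3m-g}{6}\,\omega. \tag{5}$$

**Step 3: averaging.** Order the cameras. Bound the first two by (4), or the first three by (5). Bound each later camera by (3), using its pairs with the first two. Every order gives an upper bound on $\dim\mathcal V_w$.

Under a uniformly random order, each pair used has expected weight $\bar w=2|w|/(k(k-1))$. With $\beta\in\{2,3\}$ initial cameras, the average bound is

$$g+\frac{\beta m-g}{2}\,\bar w+(k-\beta)\frac m2\,\bar w=g+\frac{mk-g}{2}\,\bar w.$$

This is the claimed bound. ∎

### A.2 Random Supports

**Lemma 3.** *Let $W$ be a semialgebraic set of $N$-tuples of planes with $\dim W<N$. Assign each position $i$ a frame $\tau(i)$, with at most $2k^2$ positions per frame. Under Assumption 2, almost surely no tuple in $W$ has both of the following properties: plane $i$ supports $K_{\tau(i)}$ for every $i$, and the planes in each frame are distinct.*

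*Proof.* Write oriented finite planes as $\{n_i^\top z=u_i\}$ with $\|n_i\|=1$. Distinct supporting planes of one body have distinct outer normals. So lift $W$ to oriented planes, and keep the tuples whose normals are distinct within each frame.

The resulting set has dimension $D<N$. It is a countable union of compact pieces, each covered by $O(\rho^{-D})$ balls of radius $\rho$ centred in the piece. Fix one piece and a bounded set of coefficient vectors $q$.

Polynomial interpolation shows that the linear map

$$q\mapsto\big(q_{\tau(i)}(n_i)\big)_{i=1}^N$$

is onto $\mathbb R^N$. By compactness, its $N$-th singular value is bounded below on the piece. The functions $h^0_\tau+q_\tau$ are uniformly Lipschitz.

Suppose that some tuple in a covering ball satisfies $h_{K_{\tau(i)}}(n_i)=u_i$ for all $i$. Then the centre of the ball satisfies these $N$ equations with error $O(\rho)$. This confines $q$ to a set of volume $O(\rho^N)$.

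Summing over the cover gives $O(\rho^{N-D})$, which tends to zero with $\rho$. A countable union over pieces and bounded sets shows that the bad coefficients have Lebesgue measure zero. ∎

### A.3 Proof of Theorem 1

Suppose that the scene is regular and that $\hat P$ satisfies both constraints. Three collinear candidate centres would give $\hat e_{jl}=\hat e_{jp}$, which the constraints exclude. So $\hat P\in\mathcal V_w$ for some $w$. We show that almost surely no such candidate has $|w|>0$.

**Step 1: a graph of equalities.** Constraint 1 supplies $M$ matched pairs of tangents $(\ell,\ell')\in E_{jl}(\hat P)$. Back-project each pair with the *true* cameras. This gives two supporting planes $P_j^\top\ell$ and $P_l^\top\ell'$ of the true body in that frame.

Form a multigraph whose vertices are the distinct planes obtained, treating frames separately. Each matched pair is an edge, and its ends are labelled by the views $j$ and $l$. Loops are allowed.

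A vertex carries at most one end with label $j$. Indeed, the plane determines $\ell$, and by Constraint 2 this tangent belongs to at most one matched pair. Moreover, a plane carrying label $j$ contains $c_j$. By Assumption 1, every vertex therefore has degree at most two, and two ends at one vertex have different labels.

The components are thus paths and cycles. If there are $p$ paths, the number of vertices is $N=M+p$.

**Step 2: realizations.** There are finitely many labelled graphs of this kind and finitely many $w$. Fix one of each, with $|w|>0$.

A *realization* over $\hat P\in\mathcal V_w$ assigns to each edge an element of the appropriate $E_{jl}(\hat P)$, so that ends at a common vertex have the same true back-projection. This definition does not involve the bodies.

Within a component, the line at any one end determines all the others, because correspondences and back-projections are injective. Each component therefore has at most a one-dimensional set of realizations. Call a cycle *free* at $\hat P$ if it has infinitely many.

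**Step 3: counting free cycles.** Consider an end with label $j$ on an edge $\{j,l\}$ of a free cycle. Let $j'$ label the other end at the same vertex. The line at the first end takes infinitely many values. Each value passes through $\hat e_{jl}$. Each also passes through $e_{jj'}$, because its true back-projection contains $c_{j'}$.

Hence $\hat e_{jl}=e_{jj'}$. This applies at both ends, so every edge of a free cycle has weight at most 1.

If the free cycle is a loop, then $E_{jl}(\hat P)$ and $E_{jl}(P)$ share infinitely many elements. They are projective bijections between pencils, so they coincide, and the weight is 0.

In either case, the sum of $1-w_e/2$ over the edges $e$ of a free cycle is at least 1. All such terms are nonnegative, and each pair of views contributes $2T$ edges. Therefore

$$\#\{\text{free cycles}\}\le\sum_e\Big(1-\frac{w_e}{2}\Big)=M-T|w|. \tag{6}$$

**Step 4: dimension.** Let $X$ be the semialgebraic set of pairs consisting of $\hat P\in\mathcal V_w$ and a realization over it. By (6),

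$$\dim X\le\dim\mathcal V_w+p+M-T|w|.$$

Let $W$ be the image of $X$ under the map that records the $N$ vertex planes. Replacing $\hat P$ by $\hat PH$ with $H\in G$ changes no correspondence. So every fibre of this map has dimension at least $g$. By Lemma 2 and (2),

$$\dim W\le N-\Big(T-\frac{mk-g}{k(k-1)}\Big)|w|<N.$$

The set $W$ depends only on $P$, the graph and $w$. Each frame has at most $2k(k-1)$ vertices. Lemma 3 shows that almost surely $W$ contains no tuple of the kind produced in Step 1.

A finite union over graphs and weights leaves only $w=0$. Lemma 1(a) for the first two cameras and Lemma 1(b) for the others then give $H$. ∎

### A.4 Proofs of Theorems 2 and 4

We make one construction near an arbitrary smooth regular scene. Frames are handled separately, and we omit their index.

**Step 1: curves of normals.** Write $c_j=(\bar c_j,\gamma_j)\in\mathbb R^3\times\mathbb R$. The outer normals of the supporting planes through $c_j$ form the set

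$$C_j=\{n\in S^2:\gamma_jh(n)=n^\top\bar c_j\}.$$

It is a topological circle, since it parametrizes the tangents to the silhouette.

On $C_j$, the defining function has spherical gradient $\gamma_jZ(n)-\bar c_j$, where $Z(n)$ is the point of contact. This vector is nonzero. At a point of $C_j\cap C_l$, the two gradients are independent, because $Z(n)$ is not on the line through the two centres.

The $C_j$ are thus smooth circles that cross transversally, twice per pair. By regularity, they have no triple points. Over all frames there are $M$ crossings.

**Step 2: perturbations.** Assign each crossing $e$ to the smaller of its two views. Choose a smooth function $\chi_e$ equal to 1 near $e$ and to 0 near the other crossings. For small $\xi\in\mathbb R^M$, let $S_j(\xi)$ be the silhouette under $P_j$ of the body with support function

$$h+\sum_{e\text{ assigned to }j}\xi_e\chi_e .$$

Back-project the tangents of $S_j(\xi)$ with a nearby camera $\hat P_j$. This gives planes $\{n^\top z=\sigma_j(n)\}$, whose normals run over an embedded circle $\hat C_j$ near $C_j$. The circles and the functions $\sigma_j$ depend smoothly on $(\hat P,\xi)$, and the crossing pattern persists.

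Let $\Delta(\hat P,\xi)$ list the differences $\sigma_j-\sigma_l$, for $j<l$, at the crossings. Then $\Delta(\cdot,0)$ is the map of Section 4, and $\Delta(P,\xi)=\xi$. The implicit function theorem gives a smooth function $\xi(\hat P)$ with

$$\Delta(\hat P,\xi(\hat P))=0,\qquad \xi(P)=0. \tag{7}$$

**Step 3: constructing a body.** Under (7), the functions $u_j=\sigma_j-h$ on $\hat C_j$ agree at all crossings. Near a crossing, take coordinates $(x,y)$ in which the two curves are the axes, and extend the functions by

$$u_j(x)+u_l(y)-u_j(0).$$

Near any other point of a curve, extend constantly in a transverse coordinate. Away from the curves, use zero. A partition of unity gives a smooth function $u$ on the sphere that restricts to every $u_j$.

The coordinates can be chosen smoothly in $\hat P$, so $u\to0$ in $C^\infty$ as $\hat P\to P$. Hence $h+u$ is the support function of a body $\hat K$, and $(\hat K,\hat P)$ is a smooth regular scene near the original.

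The supporting planes of $\hat K$ through $\hat c_j$ form a circle. It contains the circle of planes from Step 2, so the two coincide. The tangents of a convex silhouette determine it. The silhouettes of the new scene are therefore exactly the $S_j(\xi(\hat P))$.

**Step 4: constant rank.** Let $r$ be the rank of $\partial_{\hat P}\Delta(P,0)$, viewed as a function of the scene. It is bounded, integer-valued and lower semicontinuous. So it is locally constant on an open dense set $\mathcal O$.

Take a scene in $\mathcal O$. Differentiating (7) shows that $d\xi(\hat P)$ has the same rank as $\partial_{\hat P}\Delta(\hat P,\xi(\hat P))$. This is the value of $r$ at the nearby scene $(\hat K,\hat P)$, so it is constant.

By the constant rank theorem, $\{\hat P:\xi(\hat P)=0\}$ is, near $P$, a manifold of dimension $mk-r$. Each of its points belongs to a smooth regular scene with the original silhouettes.

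*Proof of Theorem 2.* We have $mk-r\ge mk-M>g$. By Lemma 2 with $w=0$, the tuples sharing any one family of correspondences form a set of dimension at most $g$. Countably many such sets cannot cover the manifold of Step 4. ∎

*Proof of Theorem 4.* Suppose that $r<mk-g$ at a scene in $\mathcal O$. By Step 4 and the argument just given, every nearby scene then has a regular alternative with different correspondences. This contradicts Theorem 1, applied to small polynomial perturbations of its bodies.

Thus $r\ge mk-g$ on $\mathcal O$. The map $\Delta(\cdot,0)$ vanishes on the local orbit of $P$, which has dimension $g$, because the action preserves all correspondences. Its derivative is therefore injective on the normal space to that orbit at $P$, and by continuity at nearby points of the orbit. Taylor's theorem gives the bound. ∎

### A.5 Proof of Theorem 3

We may take $t_j=0$. We seek support functions $L+f$, where $L$ is a large constant.

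Parametrize the unit circle of image $j$ by angle as $v_j(\theta)$, and set

$$f_j(\theta)=f\big(Q_j^\top v_j(\theta)\big),\qquad b_j(\theta)=f_j(\theta)+f_j(\theta+\pi).$$

On each of the $k$ great circles, choose a point that lies on no other. Using bump functions at these points, choose $f$ so that $b_j$ has a zero with derivative $j/(k+1)$.

For all $f$ in a small bounded $C^2$ neighbourhood $\mathcal N$ of this choice, the zeros persist. Their derivatives remain in $(0,1)$ and stay uniformly separated. Fix a smooth $f\in\mathcal N$, and shift each angle so that the zero is at $\theta=0$.

Define distinct angles $\phi_j\in(0,\pi/2)$ by $\cos\phi_j=b_j'(0)$. Define new cameras by

$$\hat Q_j^\top v_j(\theta)=(\sin\theta\cos\phi_j,\ \sin\theta\sin\phi_j,\ \cos\theta).$$

Their viewing directions are distinct and horizontal. Put

$$r_j(\theta)=f_j(\theta)-\tfrac12\cos\phi_j\sin\theta\cos\theta-\alpha_j\cos\theta-\beta_j\sin\theta,$$

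where $\alpha_j=f_j(0)$ and $\beta_j=f_j'(0)-\tfrac12\cos\phi_j$. Since $b_j(0)=0$ and $b_j'(0)=\cos\phi_j$, both $r_j$ and $r_j'$ vanish at $0$ and at $\pi$.

Choose a smooth $2\pi$-periodic bump $\chi$ with $\chi(0)=1$. Take it narrow enough that its translates by the $2k$ angles $\phi_j$ and $\phi_j+\pi$ have disjoint supports, for all $f\in\mathcal N$. In spherical coordinates with $0\le\theta\le\pi$, let

$$F(\theta,\phi)=\sum_j\big[\chi(\phi-\phi_j)\,r_j(\theta)+\chi(\phi-\phi_j-\pi)\,r_j(-\theta)\big].$$

Away from the poles, the entries of the spherical Hessian of $F$ are

$$F_{\theta\theta},\qquad \partial_\theta\Big(\frac{F_\phi}{\sin\theta}\Big),\qquad \frac{F_{\phi\phi}}{\sin^2\theta}+\cot\theta\,F_\theta .$$

They are bounded uniformly over $\mathcal N$, because each $r_j$ vanishes to second order at both poles. The value and gradient of $F$ tend to zero at the poles. Hence $F$ has a uniformly bounded $C^{1,1}$ norm.

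For one sufficiently large $L$, both $L+f$ and

$$\hat h(n)=L+\tfrac12n_1n_3+F(n)$$

are positive and satisfy $h''+h\ge1$ almost everywhere along every great circle. They are therefore support functions of convex bodies $K$ and $\hat K$. By construction,

$$\hat h\big(\hat Q_j^\top v_j(\theta)\big)=L+f_j(\theta)-\alpha_j\cos\theta-\beta_j\sin\theta .$$

So $\hat Q_j\hat K$ is a translate of $Q_jK$, and we absorb that translation into the new camera. The bodies with support functions $L+f$, for smooth $f\in\mathcal N$, form the required open set. ∎
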